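\documentclass{article}

\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Robustness of Distributed Learning by Inversion in a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short algebraic proof of the robustness theorem for the Distributed Robust Learning (DRL) framework of Feng, Xu and Mannor. The theorem says that the geometric median of $k$ local estimates has error below $C_\alpha\varepsilon$, where $C_\alpha=(1-\alpha)/\sqrt{1-2\alpha}$, except with exponentially small probability, even if a constant fraction of the machines report arbitrary values. Our proof shows that a point far from the true parameter cannot be a median, because its inverse in a suitable sphere has a smaller sum of distances. Checking this takes one quadratic identity and the convexity of the square, with no derivatives, angles or degenerate cases. One application of Markov's inequality then gives the theorem with its original constant and exponent. The breakdown point bound $\lambda^*/2$ follows as well.
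\end{abstract}

\section{Introduction}

When a learning task is split over many machines, the step that merges their answers must address two questions: (1) how can estimates that are each only moderately reliable be turned into a highly reliable one? And (2) how can the result be protected from machines that fail outright? Feng, Xu and Mannor~\cite{fxm} answer both by merging with the \emph{geometric median}. Their main theorem bounds the error of the merged estimate by $C_\alpha$ times the error level $\varepsilon$ of a working machine.

The difficulty of the theorem lies in the constant. The triangle inequality alone gives the factor $2(1-\alpha)/(1-2\alpha)$, which always exceeds $2$. In contrast, $C_\alpha\to1$ as $\alpha\to0$, so merging costs almost no accuracy. The proof in~\cite{fxm} obtains this constant by citing Minsker~\cite{minsker}, who differentiates the nonsmooth objective at its minimizer and estimates the angles that appear.

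In this note we reach the same constant by comparing the objective at just two points. We draw a sphere around the true parameter, of radius slightly less than $C_\alpha\varepsilon$, and move a candidate outside the sphere to its inverse point. Every accurate estimate gets closer by a fixed proportion of the distance moved, and no estimate recedes by more than the distance moved. A count then shows that the objective decreases. The complete proof consists of Lemma~\ref{lem:median} and the paragraphs under Theorem~\ref{thm:main}, and it relies on none of the works cited.

\subsection{Related Works}

We know of two earlier routes to the constant $C_\alpha$.

The first uses first-order optimality. It is due to Minsker~\cite[Lemma~2.1, Theorem~3.1, Remark~3.1]{minsker}, and it is the simplest earlier proof known to us. It computes a one-sided directional derivative, with a separate term for data points that coincide with the median, and bounds the angle under which a ball is seen from the median. It then invokes a comparison with a binomial variable and a binomial tail bound. Acharya, Pan and Verkhovsky~\cite[Appendix~A.5]{apv} recently wrote out the geometry of this argument in detail. Kim, Park and Bhattacharya~\cite{kpb} extend the result to $\mathrm{CAT}(\kappa)$ spaces by triangle comparison.

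The second route, due to Yang~\cite[Section~3]{yang}, is the closest to ours. The plan of excluding a candidate by comparing it with a point nearer the center, weighing the gain on the ball against the loss outside it, is Yang's Proposition~3.1. Working on Riemannian manifolds, Yang finds the exact minimum gain over the ball for a general comparison point. This requires locating and classifying critical points, and leads to a formula with two cases (Proposition~3.8), from which the constant is extracted (Theorem~3.14). Our inequality~\eqref{eq:gain} can be read off from that formula, so we claim neither the inequality nor the plan. Our contribution is the derivation~\eqref{eq:key}, which, with the inverse as comparison point, removes the minimization entirely. We have not seen this derivation elsewhere.

The remaining ingredients are classical. The identity in~\eqref{eq:key} is Stewart's theorem, rearranged. The probabilistic step is the method of Chernoff and Hoeffding~\cite{chernoff,hoeffding} in likelihood-ratio form. Raising confidence by taking a median goes back to Nemirovski and Yudin~\cite{ny}.

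\section{Preliminaries}

\subsection{Problem Setup}

The unknown parameter $\theta^\star$ lies in a real Hilbert space $\mathcal H$ of any dimension. DRL splits the sample into $k$ blocks of equal size. Machine $j$ runs a base learning method on block $j$ and reports $\widehat\theta_j\in\mathcal H$, and the output is a geometric median of the reports. For $0<\beta<\alpha<1/2$ we write
\[
C_\alpha=\frac{1-\alpha}{\sqrt{1-2\alpha}},
\qquad
\psi(\alpha;\beta)=\alpha\log\frac{\alpha}{\beta}+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.
\]

\subsection{Geometric Median}

\begin{definition}[Geometric Median]
A geometric median of $\theta_1,\ldots,\theta_k\in\mathcal H$ is any minimizer over $\mathcal H$ of $F(y)=\sum_{j=1}^k\|y-\theta_j\|$.
\end{definition}

We do not assume that the minimizer is unique, or that it differs from the $\theta_j$.

\begin{lemma}[Location of the Geometric Median]
\label{lem:median}
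Let $\varepsilon>0$ and $\alpha\in(0,1/2)$. Let $N$ be the number of indices $j$ with $\|\theta_j-\theta^\star\|>\varepsilon$. If $N<\alpha k$, then every geometric median $\widetilde\theta$ of $\theta_1,\ldots,\theta_k$ satisfies $\|\widetilde\theta-\theta^\star\|<C_\alpha\varepsilon$.
\end{lemma}

\begin{proof}
Translate so that $\theta^\star=0$. Choose $q$ with $\frac{N}{k-N}<q<\frac{\alpha}{1-\alpha}$ and put $\rho=\varepsilon/\sqrt{1-q^2}$. Since $1-(\frac{\alpha}{1-\alpha})^2=C_\alpha^{-2}$, we have $\rho<C_\alpha\varepsilon$. It suffices to show that no point $y$ of norm $R>\rho$ minimizes $F$.

Let $t=\rho^2/R^2\in(0,1)$, so that $ty$ is the inverse of $y$ in the sphere of radius $\rho$. If $\|x\|\le\varepsilon$, then $\|x\|^2/t\le(1-q^2)R^2$, and therefore
\begin{equation}
\label{eq:key}
\begin{aligned}
\|y-x\|^2
&=t\Big(\frac{\|ty-x\|}{t}\Big)^2+(1-t)\Big(R^2-\frac{\|x\|^2}{t}\Big)\\
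&\ge t\Big(\frac{\|ty-x\|}{t}\Big)^2+(1-t)(qR)^2
\;\ge\;\big(\|ty-x\|+(1-t)qR\big)^2 .
\end{aligned}
\end{equation}
Both sides of the equality expand to $R^2-2\langle x,y\rangle+\|x\|^2$, and the last step is the convexity of the square. With $\delta=(1-t)R=\|y-ty\|$, this says
\begin{equation}
\label{eq:gain}
\|y-x\|-\|ty-x\|\ge q\delta\qquad\text{whenever }\|x\|\le\varepsilon .
\end{equation}
For every other $x$, the same difference is at least $-\delta$ by the triangle inequality. Summing over $x=\theta_1,\ldots,\theta_k$ gives
\begin{equation}
\label{eq:descent}
F(y)-F(ty)\ge\big(q(k-N)-N\big)\,\delta>0,
\end{equation}
as required.
\end{proof}

Thus inversion strictly improves every candidate outside the sphere, wherever the inaccurate points are placed.

\section{Main Results: Robustness of DRL}

We now prove Theorem~1 of~\cite{fxm}. It is stated there for the particular value $\beta^*=\max\{\beta\in(0,\alpha):\psi(\alpha;\beta)\ge1\}$. As in~\cite{minsker}, any $\beta\in(0,\alpha)$ will do.

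\begin{theorem}[Robustness of DRL]
\label{thm:main}
Let $\varepsilon>0$, $0<\beta<\alpha<1/2$ and $0\le\gamma<\frac{\alpha-\beta}{1-\beta}$. Let $G$ be a set of $(1-\gamma)k$ machines whose reports are independent and satisfy
\[
\mathbb P\big(\|\widehat\theta_j-\theta^\star\|>\varepsilon\big)\le\beta,\qquad j\in G.
\]
The other $\gamma k$ reports are arbitrary, and may depend on those from $G$. Then, with probability at least
\[
1-\exp\Big(-k(1-\gamma)\,\psi\Big(\frac{\alpha-\gamma}{1-\gamma};\beta\Big)\Big),
\]
every geometric median $\widetilde\theta$ of $\widehat\theta_1,\ldots,\widehat\theta_k$ satisfies $\|\widetilde\theta-\theta^\star\|<C_\alpha\varepsilon$.
\end{theorem}

\begin{proof}
Put $m=(1-\gamma)k$ and $a=\frac{\alpha-\gamma}{1-\gamma}$. The assumption on $\gamma$ gives $\beta<a\le\alpha$. Let $S$ count the machines in $G$ whose error exceeds $\varepsilon$. If $S<am$, then fewer than $am+\gamma k=\alpha k$ of all the reports have error exceeding $\varepsilon$, and Lemma~\ref{lem:median} gives the conclusion.

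It remains to bound $\mathbb P(S\ge am)$. For $j\in G$, let $W_j=\frac a\beta$ if the error of machine $j$ exceeds $\varepsilon$, and $W_j=\frac{1-a}{1-\beta}$ otherwise. The first value is the larger one and has probability at most $\beta$, so $\mathbb E W_j\le a+(1-a)=1$. When $S\ge am$,
\[
\prod_{j\in G}W_j\ge\Big(\frac a\beta\Big)^{am}\Big(\frac{1-a}{1-\beta}\Big)^{(1-a)m}=e^{m\psi(a;\beta)}.
\]
By independence the product has mean at most $1$, so Markov's inequality gives $\mathbb P(S\ge am)\le e^{-m\psi(a;\beta)}$.
\end{proof}

\begin{remark}[What Has Been Removed]
Minsker's argument is short as printed, but it rests on four supporting facts: the formula for the one-sided derivative of $F$, the angle bound, binomial domination and the binomial tail bound. The single display~\eqref{eq:key} replaces the first two. It never divides by a distance to a data point, so a median that coincides with a report needs no separate treatment. The standard product argument replaces the last two, and handles unequal failure probabilities directly.
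\end{remark}

The second general result of~\cite{fxm} concerns outliers among the samples, placed on the machines by an adversary. We use the finite-sample form of the breakdown point.

\begin{definition}[Breakdown Point]
A method \emph{tolerates} the fraction $\lambda$ on a data set if its outputs stay in one bounded set under all replacements of at most a fraction $\lambda$ of the samples. Its breakdown point is the supremum of the fractions it tolerates.
\end{definition}

\begin{theorem}[Breakdown Point of DRL]
If the base method has breakdown point at least $\lambda^*>0$ on each block, then DRL has breakdown point at least $\lambda^*/2$.
\end{theorem}

\begin{proof}
We count as in~\cite{fxm}. Given $0\le\lambda<\lambda^*/2$, choose $\mu\in(2\lambda,\lambda^*)$ and $\alpha\in(\lambda/\mu,1/2)$. The base method tolerates $\mu$ on each block. Hence there is an $\varepsilon>0$, independent of the outliers, that bounds the error of every machine whose outlier fraction is at most $\mu$. If the overall fraction is at most $\lambda$, then at most $k\lambda/\mu<\alpha k$ machines have a fraction above $\mu$. By Lemma~\ref{lem:median}, the output lies within $C_\alpha\varepsilon$ of $\theta^\star$.
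\end{proof}

\section{Example I: Inexact Aggregation}

This section and the next give two further uses of the same computation. Neither is needed for the theorems above.

A numerical solver returns only a point $y$ with $F(y)\le\min F+\eta$; such approximate medians are studied, for instance, in~\cite{csx}. Suppose $N<\alpha k$. The derivation of~\eqref{eq:descent} remains valid for $q=\frac{\alpha}{1-\alpha}$, in which case $\rho=C_\alpha\varepsilon$ and $q(k-N)-N=\frac{\alpha k-N}{1-\alpha}$. If $R=\|y-\theta^\star\|$ exceeds $\rho$, then the left side of~\eqref{eq:descent} is at most $\eta$, while $\delta=R-\rho^2/R\ge R-\rho$. Thus in all cases
\[
\|y-\theta^\star\|\le C_\alpha\varepsilon+\frac{(1-\alpha)\,\eta}{\alpha k-N}.
\]

\section{Example II: Nonpositively Curved Parameter Spaces}

Replace $\mathcal H$ by a $\mathrm{CAT}(0)$ space with metric $d$. Replace $ty$ by the point $y_t$ at distance $tR$ from $\theta^\star$ on the geodesic to $y$, where $R=d(\theta^\star,y)$. The inequality that characterizes these spaces gives
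\[
d(y_t,x)^2\le t\,d(y,x)^2+(1-t)\,d(\theta^\star,x)^2-t(1-t)R^2 .
\]
Solved for $d(y,x)^2$, this is the first line of~\eqref{eq:key} with ``$\ge$'' in place of ``$=$''. That line was our only use of the inner product, so Lemma~\ref{lem:median} and Theorem~\ref{thm:main} hold with the same proofs. This recovers the nonpositively curved case of~\cite[Theorem~3.3]{kpb}.

\section{Conclusions}

The robustness guarantee of DRL, with its full constant and exponent, follows from comparing a point with its inverse in a sphere and applying Markov's inequality once. The comparison uses only values of the objective, so it also covers inexact medians and nonpositively curved parameter spaces.

\end{document}
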